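\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tcolorbox}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{noitemsep}

\newtcolorbox{problemBox}{colback=white, colframe=black, boxrule=0.5pt, arc=2pt}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{observation}[definition]{Observation}

\title{Exchange Stability Can Force Large Tables\\ in Designed Seatings with Best-Neighbour Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that agents judge a seat by their best neighbour. Glitzner recently showed that a planner who may design the target graph can always use tables of at most three seats so that no two agents want to leave together. The usual requirement in seat arrangement, however, is exchange stability: no two agents should want to swap seats. We ask whether the freedom to design the tables also secures this property, when at most one agent may sit alone.

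We show that it does not, unless polynomially large tables are allowed. For every $n\geq 10$ there are $n$ agents with strict preferences for whom every such exchange-stable seating, on any graph, has a table with at least $(\sqrt n-1)/2$ agents. Design does not restore tractability either: for every fixed $\varepsilon>0$, it is NP-hard to distinguish instances in which nine seats per table suffice from instances that need more than $n^{1/2-\varepsilon}$. The worst-case table size is $\Omega(n/\log n)$ if tables must be paths, cycles or cliques, and at least $(n-1)/2$ for arbitrary shapes if three-way exchanges must also be excluded.

On the positive side, for every $s\geq3$ we compute in quadratic time a pairwise-stable seating with at most $s$ agents per table in which a set of $O(n/s+1)$ agents meets every blocking exchange. When exchanges of three agents count, the rate $n/s$ is optimal.
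\end{abstract}

seat arrangement; exchange stability; hardness of approximation.

\section{Introduction}

\subsection{Motivation}

In a seat arrangement problem, agents with preferences over one another are placed on the vertices of a target graph. Its connected components are the tables. The most studied stability requirement is \emph{exchange stability}, which rules out two agents who would both gain by swapping seats. When the graph is part of the input, an exchange-stable arrangement can fail to exist, and existence is NP-hard to decide even if every table has two seats \cite{alcalde,cm}.

Glitzner \cite{glitzner} proposed to escape such results by letting the planner choose the graph, and asked how much this freedom is worth. In his model an agent cares only about its best neighbour. He introduced \emph{pairwise stability}, under which no two agents prefer each other to their best neighbours, and proved that it can always be achieved in quadratic time with tables of at most three seats. Thus one extra seat per table removes the non-existence problem of {\sc Stable Roommates}.

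That result changes two things at once: the graph becomes designable, and exchange stability is replaced by a different criterion. It leaves open whether the first change helps with the original criterion. There is reason to hope so. The known counterexamples depend on the given graph, and a small obstruction can be removed by putting all of its agents at one table. The planner can also choose a different shape for every table, after seeing all preferences.

Two trivial designs must be set aside. Nobody wants to swap if everybody sits alone, so we consider \emph{proper} seatings, in which at most one agent has no neighbour. Every pairwise-stable seating is proper. Nobody wants to swap in a single clique either, so we measure a seating by its largest table. Our question is the following.
\begin{quote}
\emph{Is there a constant $s$ such that every preference system has a proper exchange-stable seating with at most $s$ agents per table? If not, can the best possible table size at least be approximated?}
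\end{quote}

\subsection{Our Contributions}

We answer the first question negatively, and rule out any approximation ratio $n^{1/2-\varepsilon}$ for the second unless $\mathrm P=\mathrm{NP}$. All results concern best-neighbour preferences with strict and complete lists. Our main theorem places no restriction on the shapes of the tables, their number, or their degrees.

\begin{theorem}
\label{thm:general}
For every $n\geq 10$ there is a preference system with $n$ agents in which every proper exchange-stable seating has a table with at least $(\sqrt n-1)/2$ agents.
\end{theorem}

The instance is easy to describe. Place the agents on a circle, and let all but two of them rank the others in clockwise order. The two exceptional agents first rank about $2\sqrt n$ agents clockwise, and then rank the rest anticlockwise. The main idea is that exchange stability makes such an instance rigid. Across tables without exceptional agents, the map that sends each agent to its best neighbour has to preserve the circular order. If all tables are small, this rigidity leaves an exceptional agent with no admissible best neighbour.

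The same device lets us confine an agent to a short list of possible best neighbours, whatever graph the planner builds. We use this to study the following problem.

\begin{problemBox}
\textsc{ExchangeMinSeats} \\[4pt]
\textbf{Input:} A preference system with $n$ agents. \\[2pt]
\textbf{Output:} A proper exchange-stable seating whose largest table is as small as possible.
\end{problemBox}

\begin{theorem}
\label{thm:hard}
For every fixed $\varepsilon>0$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}[label=(\alph*)]
\item some seating with at most $9$ agents per table is both pairwise-stable and exchange-stable;
\item every proper exchange-stable seating has a table with more than $\max\{9,n^{1/2-\varepsilon}\}$ agents.
\end{enumerate}
Moreover, for every fixed $s\geq9$, it is NP-complete to decide whether there is a proper exchange-stable seating with at most $s$ agents per table.
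\end{theorem}

Hence {\sc ExchangeMinSeats} is NP-hard to approximate within $n^{1/2-\varepsilon}$ for every fixed $\varepsilon\in(0,1/2)$, whether or not pairwise stability is also required.

Next we consider rows, round tables and teams, which are the principal applications in \cite{glitzner}. For these shapes the trivial upper bound $n$ is optimal up to a logarithmic factor.

\begin{theorem}
\label{thm:shapes}
There is a constant $c>0$ with the following property. For every $n\geq16$ there is a preference system with $n$ agents in which every proper exchange-stable seating whose tables are paths, cycles or cliques (in any mixture) has a table with at least $cn/\log n$ agents.
\end{theorem}

A \emph{blocking exchange} is a group of agents who can all gain by permuting their seats. Once groups of three are taken into account, the bound becomes linear for all shapes.

\begin{theorem}
\label{thm:three}
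For every $n$ there is a preference system with $n$ agents such that, in every seating, any three tables with at least two agents each together contain a blocking exchange of two or three agents. A proper seating without such exchanges therefore has a table with at least $(n-1)/2$ agents.
\end{theorem}

Finally, we determine what small tables can guarantee. If a small fraction of the agents can be required to keep their seats, then all blocking exchanges can be prevented while pairwise stability continues to hold for everybody.

\begin{theorem}
\label{thm:positive}
Given a preference system with $n$ agents and an integer $s\geq3$, we can compute in $O(n^2)$ time a pairwise-stable seating with at most $s$ agents per table, and a set of at most $6n/\lfloor s/3\rfloor+3$ agents that meets every blocking exchange of any size. For the system of Theorem \ref{thm:three}, every such set, for every proper seating with at most $s$ agents per table, has at least $(n-1)/s-2$ agents.
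\end{theorem}

We do not determine the exact worst-case table size for two-way swaps and arbitrary shapes. It lies between the bound of Theorem \ref{thm:general} and $n$.

\subsection{Related Work}

\textbf{Designable target graphs} were introduced by Glitzner \cite{glitzner}, whose work is the closest to ours. He cuts the cycles of a stable partition in the sense of Tan \cite{tan} into a \emph{bundle} of paths with at most three agents, and assembles tables from these paths. The assembly works because adding edges preserves pairwise stability. It need not preserve exchange stability, since a new edge can make a seat attractive to other agents. He observes that the two stability notions are incomparable. We use his bundles in Theorem \ref{thm:positive}.

\textbf{Exchange stability} goes back to Alcalde \cite{alcalde}. Cechl\'arov\'a and Manlove \cite{cm} proved that its existence is NP-complete to decide in the marriage and roommates settings. Bodlaender et al.\ \cite{bodlaender} carried the notion over to general seat graphs with additive utilities. In that model, Ceylan, Chen and Roy \cite{ceylan} proved hardness on a single path or cycle, and Berriaud, Constantinescu and Wattenhofer \cite{berriaud} studied when stable arrangements exist on these two graphs. Aziz et al.\ \cite{aziz} allow only adjacent agents to swap. Ordinal preferences were considered by Wilczynski \cite{wilczynski}, and best-neighbour utilities by Rodr\'iguez \cite{rodriguez}. In all of these works the graph is prescribed. To our knowledge, no earlier instance excludes exchange stability simultaneously on all graphs with small components.

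\textbf{Trading cycles} provide our upper bounds. Gale's top trading cycles algorithm appears in the paper of Shapley and Scarf \cite{ss}. Cechl\'arov\'a and Romero-Medina \cite{crm} applied the same idea to coalition formation with best-member preferences. The argument that the earliest member of a deviating group cannot gain is standard in this literature.

\subsection{Structure of the Paper}

Section \ref{sec:prelim} fixes the model and recalls two known tools. Section \ref{sec:rigid} introduces circular preference systems and establishes their rigidity. Section \ref{sec:applications} derives the five theorems, and Section \ref{sec:conclusion} lists open problems.

\section{Formal Definitions and Preliminary Results}
\label{sec:prelim}

\subsection{Formal Definitions}

\begin{definition}[Preference System and Seating]
A \emph{preference system} consists of a set $A$ of $n$ agents, each with a strict ranking of all other agents. A \emph{seating} is a simple graph on $A$, and its connected components are its \emph{tables}. If agent $a$ is not isolated, then $b(a)$ denotes its most preferred neighbour. A seating is \emph{proper} if at most one agent is isolated.
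\end{definition}

We identify each seat with its occupant. An arrangement of all agents on a target graph with spare seats gives a seating once the empty seats are deleted. This changes nobody's neighbours and enlarges no table, and it turns paths, cycles and cliques into disjoint unions of such graphs. Our lower bounds therefore also apply when spare seats are allowed.

\begin{definition}[Stability]
Agent $a$ \emph{covets} agent $a'\neq a$ if $a$ is isolated or prefers $a'$ to $b(a)$. A seating is \emph{pairwise-stable} if no two agents covet each other. A \emph{blocking exchange} is a non-empty set of agents who can permute their seats so that each of them obtains a neighbour that it covets in the original seating. A blocking exchange of two agents is a \emph{blocking swap}. A seating is \emph{exchange-stable} if it has no blocking swap.
\end{definition}

Two isolated agents covet each other, so pairwise-stable seatings are proper. We use the following description of blocking swaps throughout.

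\begin{observation}
Two agents form a blocking swap if and only if each covets a neighbour of the other.
\end{observation}
\begin{proof}
After swapping with $a'$, agent $a$ is adjacent to the former neighbours of $a'$ other than $a$, and also to $a'$ if the two were adjacent before. An agent covets neither itself nor any of its neighbours.
\end{proof}

\subsection{Trading Cycle and Bundle Background}
\label{sec:background}

The tools in this subsection are needed only for the positive results.

In the \emph{top trading cycles} procedure \cite{ss}, every remaining agent points to its favourite other remaining agent, and a directed cycle is removed. This is repeated until at most one agent remains, and a last remaining agent forms a trivial cycle. In $O(n^2)$ time we obtain cycles $C_1,C_2,\dots$ that partition $A$. If $a$ lies on a non-trivial cycle $C_i$, then its successor $\tau(a)$ is its favourite agent in $C_i\cup C_{i+1}\cup\cdots$. The usual argument shows that round tables of unrestricted size always suffice.

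\begin{proposition}
\label{prop:ttc}
The seating with edges $\{a,\tau(a)\}$ is pairwise-stable and has no blocking exchange.
\end{proposition}
\begin{proof}
Every agent covets only agents of strictly earlier cycles, so no two agents covet each other. Given a group that permutes its seats, take a member $a$ whose cycle is earliest. The tables of earlier cycles contain no member of the group and are unchanged. Hence $a$ obtains no neighbour that it covets.
\end{proof}

We also need bundles for incomplete lists. Suppose that some pairs of agents are declared \emph{admissible}, and let every agent rank itself last. Tan \cite{tan} proved that one can find in $O(n^2)$ time a permutation $\Pi$ of $A$ with three properties. First, $\{a,\Pi(a)\}$ is admissible whenever $\Pi(a)\neq a$. Second, every $a$ likes $\Pi(a)$ at least as much as $\Pi^{-1}(a)$. Third, no two agents of an admissible pair prefer each other to their predecessors under $\Pi$.

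\begin{lemma}[after \cite{tan,glitzner}]
\label{lem:bundle}
In $O(n^2)$ time one can find a collection $B$ of disjoint paths, each with two or three agents and using only admissible pairs, such that in every admissible pair one agent has a neighbour in $B$ that it likes at least as much as the other agent.
\end{lemma}
\begin{proof}
Cut each cycle of $\Pi$ of length at least two into paths of two or three consecutive agents. Every agent on such a cycle keeps its predecessor or its successor, and so has a neighbour at least as good as its predecessor. The third property of $\Pi$ now gives the claim.
\end{proof}

\section{Constructing Rigid Preference Systems}
\label{sec:rigid}

\subsection{Introducing Circular Systems}

\begin{definition}[Circular System]
A \emph{circular system} has $n=N+K$ agents on a circle. In clockwise order, these are the \emph{regular} agents $1,\dots,N$, followed by $K\geq0$ \emph{special} agents. Each regular agent ranks all other agents in clockwise order, starting with the next one. The preferences of the special agents are arbitrary.
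\end{definition}

Inequalities between regular agents refer to their labels in $\{1,\dots,N\}$. Fix a seating. For a non-isolated regular agent $u$, its \emph{jump} $J(u)$ is the set of agents strictly between $u$ and $b(u)$ in the clockwise direction. These are exactly the agents that $u$ covets. If $b(u)$ is regular and $b(u)<u$, then $J(u)$ contains all special agents and all regular agents smaller than $b(u)$.

A table is \emph{plain} if it has at least two agents and no special agent. Its agents are also called plain. The map $b$ sends each plain table into itself. A plain agent $a$ is \emph{periodic} if $b^k(a)=a$ for some $k\geq1$. Every plain table contains a periodic agent, and $b$ permutes the periodic agents.

It will help to unroll the circle. Give the special agents positions $N+1,\dots,n$, and let an integer $t$ \emph{represent} the agent whose position is congruent to $t$ modulo $n$. If $t$ represents a plain agent $a$, let $F(t)$ be the least integer greater than $t$ that represents $b(a)$. The integers strictly between $t$ and $F(t)$ then represent $J(a)$. Since $F(t+n)=F(t)+n$, the map $F$ is a bijection on the set of integers that represent periodic agents. We write $F^{-1}$ for its inverse on this set.

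The circle alone is not an obstruction to small tables, as the next observation shows for $K=0$.

\begin{observation}
\label{obs:rotation}
Let $N=8d$. Suppose that the regular neighbours of each regular agent $i$ are $i-d$ and $i+d$, and that $b(i)=i+d$, all modulo $N$. Then there are no two regular agents each of whom covets a regular neighbour of the other.
\end{observation}
\begin{proof}
If $i$ covets $j+d$ or $j-d$, then $j-i$ lies in $D=(7d,8d)\cup(d,2d)$ modulo $8d$. The set $D$ is disjoint from $-D=(0,d)\cup(6d,7d)$.
\end{proof}

\subsection{Properties of Exchange-Stable Seatings}

For the rest of Section \ref{sec:rigid}, fix an exchange-stable seating of a circular system. In the example above, the tables interleave all the way around the circle. We show that a similar pattern is unavoidable. The starting point is that a jump cannot enclose an edge of another table unless special agents intervene.

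\begin{lemma}
\label{lem:nest}
Let $u$ be a non-isolated regular agent, and let $j\in J(u)$ have a neighbour in $J(u)$. Suppose that $j$ is plain, or that the clockwise arc from $j$ to $b(u)$, including its ends, contains no special agent. Then $j$ and $u$ sit at the same table.
\end{lemma}
\begin{proof}
In both cases $j$ is regular. Agent $u$ covets a neighbour of $j$, so by exchange stability $j$ does not covet $b(u)$. Hence either $b(j)=b(u)$, and we are done, or $b(j)$ lies strictly between $j$ and $b(u)$ in the clockwise direction. In the latter case $b(j)$ belongs to $J(u)$ and has the neighbour $j$ in $J(u)$. It satisfies the hypotheses of the lemma and is closer to $b(u)$, so the claim follows by induction on this distance.
\end{proof}

\begin{lemma}
\label{lem:order}
If integers $t<t'$ represent plain agents at different tables, then $F(t)<F(t')$.
\end{lemma}
\begin{proof}
The integers $F(t)$ and $F(t')$ represent agents at different tables, so they are distinct. If $F(t')<F(t)$, then $t<t'<F(t')<F(t)$. The jump of the first agent then contains the second agent and its best neighbour, contrary to Lemma \ref{lem:nest}.
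\end{proof}

Thus, across plain tables, $b$ behaves like an order-preserving map of the circle. As in the classical theory of such maps, this lets us locate periodic points.

\begin{lemma}
\label{lem:periodic}
If $a<a'<a''$ sit at three different plain tables, then the table of $a'$ contains a periodic agent $z$ with $a<z<a''$.
\end{lemma}
\begin{proof}
Choose $k$ so that $F^k(a')$ represents a periodic agent, and put $z=F^{-k}(F^k(a'))$. This integer represents a periodic agent at the table of $a'$. By Lemma \ref{lem:order},
\[
F^k(a)<F^k(a')=F^k(z)<F^k(a'').
\]
We have $z\notin\{a,a''\}$, because the tables differ. If $z<a$ or $z>a''$, then Lemma \ref{lem:order} would reverse one of the displayed inequalities.
\end{proof}

\begin{lemma}
\label{lem:cover}
Let $z$ be periodic and let $y$ be an agent at another table. Then the table of $z$ contains an agent $u$ such that $y\in J(u)$ and $b(u)$ lies on the clockwise arc $(y,z]$.
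\end{lemma}
\begin{proof}
Represent $y$ by an integer $t$ with $z-n<t<z$. The sequence $z,F^{-1}(z),F^{-2}(z),\dots$ is strictly decreasing and represents only agents at the table of $z$, so it avoids $t$. Its first term $t'$ below $t$ satisfies $t'<t<F(t')\leq z$. Let $u$ be the agent represented by $t'$.
\end{proof}

Small tables have two consequences. Periodic agents occur in every moderately long interval, and some jump reaches far beyond the special agents.

\begin{lemma}
\label{lem:count}
Suppose that the seating is proper and has at most $s$ agents per table.
\begin{enumerate}[label=(\alph*)]
\item For every set $X$ of agents, every interval of $\{1,\dots,N\}$ with at least $(K+|X|+2)s+2$ members contains a periodic agent whose table is disjoint from $X$.
\item If $r$ is a positive integer and $n\geq(K+r)s+2$, then some plain agent $u$ satisfies $r<b(u)<u$.
\end{enumerate}
\end{lemma}
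\begin{proof}
At most $Ks+1$ agents are not plain, and at most $|X|s$ agents sit at tables that meet $X$. The interval in (a) therefore contains at least $2s+1$ agents from plain tables disjoint from $X$. They come from at least three tables, and Lemma \ref{lem:periodic} applies.

In (b) there are at least $rs+1$ plain agents, and hence at least $r+1$ plain tables. The largest agent $u$ of each plain table satisfies $b(u)<u$. The corresponding agents $b(u)$ are distinct, so one of them exceeds $r$.
\end{proof}

\subsection{Sentinels}

We now choose the preferences of the special agents so as to play the two parts of Lemma \ref{lem:count} against each other.

\begin{definition}[Sentinel]
Let $1\leq r\leq N$ and $O\subseteq\{r+1,\dots,N\}$. A special agent is a \emph{sentinel} with \emph{radius} $r$ and set of \emph{options} $O$ if its first $r$ choices are $1,\dots,r$ and, for every regular $y>r$ outside $O$, it prefers each of $y+1,\dots,N$ to $y$.
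\end{definition}

For example, the list
\begin{equation}
\label{eq:list}
1,\ 2,\ \dots,\ r,\ N,\ N-1,\ \dots,\ r+1,\ \text{the other special agents}
\end{equation}
defines a sentinel with no options.

\begin{lemma}
\label{lem:sentinel}
Let $v$ be a non-isolated sentinel with radius $r$. Suppose that some periodic agent $z$ satisfies $z\leq r$, and that some plain agent $u$ satisfies $r<b(u)<u$. Then $b(v)$ is an option of $v$.
\end{lemma}
\begin{proof}
Put $y=b(v)$. Since $y$ is adjacent to $v$, it is not plain.

Suppose first that $y\in\{1,\dots,r\}$. Then $y$ and its neighbour $v$ both lie in $J(u)$, and the arc from $y$ to $b(u)$ contains only regular agents. By Lemma \ref{lem:nest}, $y$ sits at the plain table of $u$, which is impossible. Hence $v$ covets all of $1,\dots,r$.

Now suppose that $y$ is not an option. Lemma \ref{lem:cover} gives a plain agent $u'$ who covets $y$ and for whom $b(u')$ lies on the clockwise arc $(y,z]$. The agent $b(u')$ is regular. So either $b(u')\leq z\leq r$, or $y$ is regular and $y<b(u')\leq N$. In both cases $v$ covets $b(u')$. Thus $u'$ and $v$ form a blocking swap, a contradiction.
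\end{proof}

\section{Applications to Seating Design Problems}
\label{sec:applications}

\subsection{Seatings on General Graphs}

Under the hypotheses of Lemma \ref{lem:sentinel}, a sentinel with no options must sit alone. Two of them therefore rule out a proper seating.

\begin{theorem}[Restatement of Theorem \ref{thm:general}]
For every $n\geq 10$ there is a preference system with $n$ agents in which every proper exchange-stable seating has a table with at least $(\sqrt n-1)/2$ agents.
\end{theorem}
\begin{proof}
Let $s=\lceil(\sqrt n-1)/2\rceil-1$ and $r=4s+2$. Then $s\geq1$ and
\[
n\geq(2s+1)^2+1=(2+r)s+2.
\]
In particular $r\leq n-2$. Take the circular system with $K=2$ in which both special agents have the list \eqref{eq:list}.

Suppose that a proper exchange-stable seating has at most $s$ agents per table. By Lemma \ref{lem:count}(a) with $X=\varnothing$, some periodic agent is at most $r$. By Lemma \ref{lem:count}(b), some plain agent $u$ satisfies $r<b(u)<u$. At least one sentinel is not isolated, and by Lemma \ref{lem:sentinel} its best neighbour is one of its options. It has none, which is a contradiction. So some table has at least $s+1\geq(\sqrt n-1)/2$ agents.
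\end{proof}

\subsection{Minimising the Table Size}

A sentinel with three options can represent the colour of a vertex. We use this to reduce from {\sc 3-Colouring}, which is NP-complete \cite{gj}.

Fix $\varepsilon>0$ and an integer $q\geq1$ with $q/(2q+2)\geq1/2-\varepsilon$. Given a graph $H_0$, let $H$ consist of two disjoint copies of $H_0$, together with enough isolated vertices to have $K\geq41$ vertices in total. Label the vertices $1,\dots,K$, and set
\[
s=K^q,\qquad r=(2K+2)s+2,\qquad d=(K+r)s,\qquad N=8d.
\]
For a vertex $i$ and a colour $c\in\{1,2,3\}$, define the regular agent
\[
y(i,c)=(c+1)d+r+(c-1)K+i.
\]
Since $d\geq r+3K$, these $3K$ agents lie in $(2d+r,5d]$ and are distinct modulo $d$. Two of them differ by less than $K$ if they have the same colour, and by more than $d$ otherwise.

Let $I_H$ be the circular system with $N$ regular agents and special agents $v_1,\dots,v_K$, where the list of $v_i$ consists of the following blocks:
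\begin{enumerate}
\item the agents $1,\dots,r$;
\item the agents $v_j$ such that $j<i$ and $ij$ is an edge of $H$, in any order;
\item the agents $y(i,3),y(i,2),y(i,1)$, in this order;
\item all remaining regular agents, in decreasing order;
\item all remaining special agents, in any order.
\end{enumerate}
Then $v_i$ is a sentinel with radius $r$ whose options are the three agents of the third block.

\begin{lemma}
\label{lem:yes}
If $H_0$ is $3$-colourable, then $I_H$ has a pairwise-stable and exchange-stable seating with at most $9$ agents per table.
\end{lemma}
\begin{proof}
Let $\chi$ be a proper $3$-colouring of $H$ and put $y_i=y(i,\chi(i))$. Join each regular agent $a$ to $a+d$ modulo $N$, and join each $v_i$ to $y_i$. The regular agents form $d$ cycles of length $8$. The $y_i$ are distinct modulo $d$, so each cycle receives at most one special agent.

Every regular agent $a$ has $b(a)=a+d$ modulo $N$. This includes the agents $y_i$, because $y_i+d\leq6d$. A regular agent covets special agents only if it exceeds $7d$. The agents coveted by $v_i$ are $1,\dots,r$, the agents of its second block, and those of its own options that have a larger colour than $\chi(i)$. These options exceed $y_i+d$. We check the three kinds of swap.

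\emph{Two regular agents.} By Observation \ref{obs:rotation}, in a blocking swap one of them, say $a$, would have to covet a special neighbour of the other, $a'$. Then $a>7d$ and $2d<a'\leq5d$. The neighbours of $a$ lie in $(0,d]\cup(6d,7d]$, whereas $J(a')\subseteq(2d,6d)$. So $a'$ covets no neighbour of $a$.

\emph{A regular agent $a$ and a sentinel $v_i$.} Agent $a$ would have to covet $y_i$, so $y_i-d<a<y_i$. Its regular neighbours then lie in $(r,y_i+d)$, and $v_i$ covets no agent in this interval. If $a$ has a special neighbour $v_j$, then $a=y_j$, and $|y_i-y_j|<d$ implies $\chi(i)=\chi(j)$. Hence $ij$ is not an edge of $H$, and $v_i$ does not covet $v_j$.

\emph{Two sentinels $v_i$ and $v_j$.} The only neighbour of $v_j$ is $y_j$. It exceeds $r$ and is not an option of $v_i$, so $v_i$ does not covet it.

It remains to check pairwise stability. Two regular agents cannot covet each other, since $2d<N$. A regular agent that covets a sentinel exceeds $7d$, while sentinels covet no regular agent above $5d$. Finally, $v_i$ covets $v_j$ only if $j<i$.
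\end{proof}

\begin{lemma}
\label{lem:no}
If $I_H$ has a proper exchange-stable seating with at most $s$ agents per table, then $H_0$ is $3$-colourable.
\end{lemma}
\begin{proof}
We have $r\geq(K+2)s+2$ and $n\geq(K+r)s+2$. By Lemmas \ref{lem:count} and \ref{lem:sentinel}, every non-isolated $v_i$ satisfies $b(v_i)=y(i,\chi(i))$ for some colour $\chi(i)$. At most one sentinel is isolated, so $\chi$ is defined on a whole copy of $H_0$.

Suppose that $\chi(i)=\chi(j)$ for an edge $ij$ with $j<i$. Put $y=b(v_j)$ and $y'=b(v_i)$, so that $y<y'<y+K$. The sentinel $v_i$ covets $v_j$, which is a neighbour of $y$. By exchange stability, $y$ does not covet $y'$. Hence $b(y)$ lies in $X=\{y+1,\dots,y'\}$.

Since $|X|<K$ and $y'+r\leq N$, Lemma \ref{lem:count}(a) gives a periodic agent $z\in\{y'+1,\dots,y'+r\}$ whose table is disjoint from $X$. By Lemma \ref{lem:cover}, this table contains an agent $u$ with $y\in J(u)$ and $y<b(u)\leq z$. As $b(u)\notin X$, we have $b(u)>y'$. So $y$ and $b(y)$ both lie in $J(u)$, and the arc from $y$ to $b(u)$ contains only regular agents. By Lemma \ref{lem:nest}, $y$ sits at the plain table of $u$. But $y$ is adjacent to $v_j$, a contradiction.
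\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We have $r\leq4Ks$ and $d\leq5Ks^2$, so $n\leq41Ks^2\leq K^{2q+2}$. The construction therefore takes polynomial time, and $s\geq\max\{41,n^{1/2-\varepsilon}\}$. By Lemma \ref{lem:yes}, case (a) holds if $H_0$ is $3$-colourable. By Lemma \ref{lem:no}, case (b) holds otherwise.

For a fixed bound of at least $9$ on the table size, pad $H$ so that $K$ exceeds this bound. The same two lemmas then give NP-hardness. Membership in NP is clear, since all swaps in a given seating can be checked in polynomial time.
\end{proof}

\subsection{Rows, Round Tables and Teams}

With larger tables, a planner can evade a sentinel by keeping all periodic agents out of its radius. We show that this is expensive if the tables are paths, cycles or cliques.

\begin{theorem}[Restatement of Theorem \ref{thm:shapes}]
There is a constant $c>0$ with the following property. For every $n\geq16$ there is a preference system with $n$ agents in which every proper exchange-stable seating whose tables are paths, cycles or cliques (in any mixture) has a table with at least $cn/\log n$ agents.
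\end{theorem}
\begin{proof}
Take a circular system with $K=2\lceil\log_2n\rceil$ and $N=n-K$. For each integer $k$ with $0\leq k<K/2$, two special agents have the list \eqref{eq:list} with $r=\min\{2^k,N\}$. Consider a seating as in the statement. Let $s$ be the size of its largest table and $p$ the number of plain agents. Since $n\leq p+Ks+1$, it suffices to show that $p=O(Ks)$. We may assume that $p>0$.

Let $x$ be the smallest periodic agent, and let $x'$ be the largest value of $b(u)$ over plain agents $u$ with $b(u)<u$. There is a power of two $r$ with $x\leq r<2x$. If $x'\geq2x$, then $r<x'\leq N$, and a non-isolated sentinel of radius $r$ contradicts Lemma \ref{lem:sentinel}. Together with Lemma \ref{lem:count}(a), this gives
\begin{equation}
\label{eq:x}
x'<2x\qquad\text{and}\qquad x\leq(K+2)s+2.
\end{equation}

\emph{Case 1: there are plain agents $a<a'$ with $b(a)=a'$ and $b(a')=a$.} Then $a\leq x'$, and the jumps $J(a)$ and $J(a')$ partition the other agents. Let $Q$ be the set of plain agents outside the table of $a$. By Lemma \ref{lem:nest}, every edge within $Q$ joins $J(a)$ to $J(a')$. The tables in $Q$ thus contain no triangle, so their agents have degree at most two.

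Fewer than $x'$ agents of $Q$ are smaller than $a$. An agent $u\in Q$ with $u>a'$ has $b(u)\in J(a)$, so $b(u)<u$ and hence $b(u)\leq x'$. By the degree bound, there are at most $2x'$ such agents. Therefore $|Q\cap J(a')|\leq3x'$. Every agent of $Q\cap J(a)$ has a neighbour in this set, so $|Q\cap J(a)|\leq6x'$. It follows from \eqref{eq:x} that $p\leq s+9x'=O(Ks)$.

\emph{Case 2: there are no such agents.} Every cycle of the map $b$ at a plain table is then a cycle of the graph. So no plain table is a path, and on a round plain table $b$ runs through all agents. On a plain clique, $b$ sends each agent to the next member clockwise. Hence all plain agents are periodic, and no agent smaller than $x$ is plain.

Let $M$ be the number of plain agents $u$ with $b(u)<u$. Their best neighbours are distinct and lie between $x$ and $x'$, so $M\leq x$ by \eqref{eq:x}. Each plain table contributes to $M$, so $p\leq xs$. We may therefore assume that $x\geq4$.

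At each plain agent, exactly one jump of a plain agent ends and exactly one begins. Every non-plain agent thus lies in equally many jumps of plain agents, and by looking at a special agent we see that this number is $M$. Now let $a$ be a regular agent that is neither plain nor isolated. By Lemma \ref{lem:nest}, a plain agent $z\in J(a)$ has no neighbour in $J(a)$. Since also $b(z)\neq b(a)$, the non-plain agent $b(a)$ lies in $J(z)$. Consequently,
\begin{equation}
\label{eq:few}
J(a)\text{ contains at most $M\leq x$ plain agents.}
\end{equation}

For each non-isolated regular agent $a<x$, define its \emph{chain} to be the longest initial segment of $a,b(a),b^2(a),\dots$ that is an increasing sequence of regular agents. There are at least $x-2$ chains, and they lie at tables containing special agents. The jumps of the members of a chain cover all regular agents after its start, apart from the members themselves. In particular they cover all plain agents. By \eqref{eq:few}, each chain has at least $p/x$ members.

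We claim that every agent lies on at most two chains. First, no two regular agents smaller than $x$ are adjacent. Otherwise Lemma \ref{lem:nest}, applied to any plain $u$ with $b(u)<u$, would make them plain. So no chain passes through the start of another. If two chains meet, their first common member $j$ therefore has distinct predecessors $a<a'<j$ with $b(a)=b(a')=j$. The table is not a clique, since $a$ would then prefer its neighbour $a'$ to $j$. Hence $a$ and $a'$ are the only neighbours of $j$, so $b(j)<j$ and both chains end at $j$. Chains thus meet only in their last members, and at most two of them meet there.

Counting the members of all chains gives $(x-2)p/x\leq2Ks$. As $x\geq4$, we obtain $p\leq4Ks$.
\end{proof}

\subsection{Three-Way Exchanges}

Lemma \ref{lem:order} says that plain tables must interleave in order to avoid blocking swaps. Three interleaving tables always admit a blocking exchange of three agents, so no sentinels are needed here.

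\begin{proof}[Proof of Theorem \ref{thm:three}]
Take the circular system with $K=0$, any seating, and any three tables with at least two agents each. Delete all other agents. What remains is a seating of a smaller circular system with the same best neighbours, and its blocking exchanges also block the original seating. If it has a blocking swap, we are done. Otherwise Lemma \ref{lem:order} applies to it.

Let $t_1$ represent a periodic agent of the first table. For $i\in\{2,3\}$, let $t_i$ be the least integer greater than $t_1$ that represents a periodic agent of the $i$th table. Then $F^{-1}(t_i)<t_1$, and hence $t_i<F(t_1)$. We may assume that $t_2<t_3$. Repeated use of Lemma \ref{lem:order} gives
\[
t_1<t_2<t_3<F(t_1)<F(t_2)<F(t_3)<F^2(t_2).
\]
Let $a_i$ be the agent represented by $t_i$. These inequalities show that $a_1$ covets $a_2$, that $b(a_2)$ covets $b(a_3)$, and that $a_3$ covets $b(a_1)$. Move $a_1$ to the seat of $b(a_2)$, move $b(a_2)$ to the seat of $a_3$, and move $a_3$ to the seat of $a_1$. The three seats are at different tables, so their neighbours stay in place and all three agents gain.

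A proper seating without such exchanges thus has at least $n-1$ agents at no more than two tables.
\end{proof}

\subsection{Small Tables with Few Exceptions}

For the positive result we combine the two tools of Section \ref{sec:background}. Algorithm \ref{alg:cut} cuts the long trading cycles into short paths. Cutting can create pairs of agents who covet each other, and a bundle removes these pairs.

\begin{algorithm}[!htb]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\Require a preference system; an integer $s\geq3$
\Ensure a seating $G$; a set $Z$ of agents
\State $L\gets\lfloor s/3\rfloor$
\State compute the trading cycles $C_1,C_2,\dots$ and the successor map $\tau$
\State mark the agent of the trivial cycle, if there is one
\For{each cycle $C_i$ with $|C_i|>L$}
  \State mark $\lceil|C_i|/L\rceil$ of its agents so that consecutive marks are at most $L$ steps apart
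\EndFor
\State call a pair admissible if each member $a$ is marked or prefers the other member to $\tau(a)$
\State compute the paths $B$ of Lemma \ref{lem:bundle}
\State $Z\gets$ the marked agents together with the agents on $B$
\State $G\gets$ the edges of $B$ together with the edges $\{a,\tau(a)\}$ for all $a\notin Z$
\State \Return $G,Z$
\end{algorithmic}
\caption{Computes a pairwise-stable seating whose blocking exchanges all meet a small set}
\label{alg:cut}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
Algorithm \ref{alg:cut} runs in $O(n^2)$ time. We verify its guarantees in turn.

\emph{Table size.} A trading cycle disjoint from $Z$ has at most $L$ agents and forms a table. Every other trading cycle is split into paths with at most $L$ agents, each containing exactly one agent of $Z$. A path of $B$ joins at most three of these paths. So every table has at most $3L\leq s$ agents.

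\emph{Size of $Z$.} At most $2n/L+1$ agents are marked. Two unmarked agents cannot form an admissible pair, since each would have to lie on an earlier cycle than the other. Every path of $B$ therefore contains a marked agent, and $|Z|\leq6n/L+3$.

\emph{Pairwise stability.} An unmarked agent $a$ is adjacent to $\tau(a)$, or else it has a neighbour in $B$, whom it prefers to $\tau(a)$. Hence two agents who covet each other would form an admissible pair. Lemma \ref{lem:bundle} excludes this.

\emph{Exchanges.} Suppose that a group disjoint from $Z$ permutes its seats, and let $a$ be a member whose cycle $C_i$ is earliest. The neighbours of an agent outside $Z$ all belong to that agent's own cycle. Each new neighbour of $a$ is therefore a member of the group or lies on the cycle of a member. In either case it belongs to $C_i\cup C_{i+1}\cup\cdots$. Since $a$ is adjacent to $\tau(a)$ in $G$, it covets no such agent. The group is thus not a blocking exchange.

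For the lower bound, a proper seating with at most $s$ agents per table has at least $(n-1)/s$ tables with two or more agents. In the system of Theorem \ref{thm:three}, a set that meets every blocking exchange must meet all but at most two of these tables.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under best-neighbour preferences, the value of designing the target graph depends sharply on the deviation that is to be prevented. Three seats per table and quadratic time suffice to stop pairs from leaving together \cite{glitzner}. Stopping pairs from swapping, with at most one agent seated alone, can require tables of size $\Omega(\sqrt n)$ whatever their shape, and the optimal size is NP-hard to approximate within $n^{1/2-\varepsilon}$. For rows, round tables and teams, tables of nearly linear size can be necessary.

Several questions remain. The main one is the true worst-case table size for two-way swaps on arbitrary graphs: we do not know whether $o(n)$ seats always suffice. We also do not know whether the logarithm in Theorem \ref{thm:shapes} is needed, and our hardness proof does not cover table sizes from three to eight. Finally, our instances rely on a long cycle of first choices. It would be useful to identify natural preference domains that allow long trading cycles and still guarantee exchange stability at small tables.

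\end{document}
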